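# Infinite Bayesian Networks from Fair Bets: A Short Proof of the Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Srivastava, Hay, Du and Russell (2018) base their semantics for probabilistic programs on a representation theorem: a Bayesian network on a well-founded digraph of any cardinality, with arbitrary measurable spaces at its vertices, represents exactly one probability measure. We give a short proof of this theorem in full generality. The measure is defined by a single formula, taken from game-theoretic probability. One elementary lemma on bets then yields its additivity, its uniqueness and its conditional independencies. The proof uses no projective limits, no infinite product measures, and none of the extension theorems of Carathéodory, Kolmogorov and Ionescu Tulcea.

## 1. Introduction

A finite Bayesian network (Pearl, 1988) determines its joint distribution by multiplication, with one factor for each variable. Probabilistic programs lead to infinite networks, for which this product has no immediate meaning. Wu et al. (2018) introduced *measure-theoretic Bayesian networks* (MTBNs) to cover such models. Their main result, Theorem 3.6, states that every MTBN represents a unique measure.

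A small example shows the difficulty. Let $C_1,C_2,\dots$ be fair coins with no parents, and let $Y$ be a child of all of them:

$$Y=\mathbf 1\{(C_1+\dots+C_n)/n\to 1/2\}.$$

No finite subnetwork determines the distribution of $Y$. So we cannot write down the finite-dimensional distributions by the chain rule and then extend them. Moreover, $Y$ may drive a second infinite sequence, which drives a third, and so on transfinitely. A construction that follows the graph must extend a measure at every limit stage. It must then show that the independencies hold beyond the chosen order of construction.

This leaves two tasks for a simpler proof:

- Define the joint measure at once, without building measures on subnetworks.
- Obtain independence from all non-descendants without comparing different constructions.

We accomplish both by regarding each kernel as a list of odds at which a gambler may bet.

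### 1.1. Main Contributions

**A formula for the measure.** The expectation of a bounded measurable function $f$ is the infimum of the initial capitals with which a gambler can be sure to finish with at least $f$. The only transfinite construction, apart from ordering the vertices, is that of a single point of the sample space.

**One lemma with three uses.** Constants and bets generate all bounded measurable functions (Lemma 4.3). This shows that the formula is linear and that the measure is unique. It also gives the conditional independencies, because the product of bets at two different vertices is again a bet.

**A complete proof for arbitrary spaces.** Beyond elementary integration we use only the monotone class theorem and the usual criterion for conditional independence. Both are stated in Appendix A.

### 1.2. Organization

Section 2 reviews earlier work, and Section 3 states the theorem. Section 4 reduces it to a statement about bets. Section 5 constructs the measure and completes the proof.

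## 2. Related Work

The original proof (Wu et al., 2018, Appendices B–E and G) constructs a measure on every parent-closed set of vertices, by recursion on depth. It takes infinite products of kernels at successor stages and projective limits at limit stages. Three transfinite inductions show that the resulting family is projective, consistent and unique, and a further lemma translates consistency into conditional independence. Nine supporting lemmas are stated without proof. We know of no other published proof of the full theorem.

One of those nine, Lemma G.2, asserts that every projective sequence of measures has a limit. For standard Borel coordinates, a convention mentioned in their Appendix A, this follows from Kolmogorov's theorem. For the arbitrary spaces in their definition of an MTBN it is false (Andersen & Jessen, 1948), so in that generality the limit step needs another argument. The natural repair is to construct kernels between all pairs of stages and to apply the theorem of Ionescu Tulcea (1949) at limits. That theorem is usually proved through Carathéodory's; see Marion (2025) for a detailed account.

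Our method comes from a different literature. Reading conditional probabilities as betting rates goes back to de Finetti (1937). The description of probability by supermartingales is due to Ville (1939) and was developed by Shafer & Vovk (2001; 2019). Frongillo (2025) and Bender & Ferrando (2026) are recent contributions. The work closest to ours is Shafer, Vovk & Takemura (2012). Our formula (4) is their upper expectation, with measurable supermartingales and ordinal time. Our Lemmas 5.2 and 5.4(a)–(c) adapt their Lemmas 1, 2 and 5, with essentially the same proofs.

Three other ingredients are classical. Obtaining an integral from the functions whose upper and lower integrals agree is the method of Daniell (1918). Choosing a point one coordinate at a time also drives Ionescu Tulcea's proof. For finite graphs, the passage from predecessors to non-descendants is due to Lauritzen et al. (1990); we derive it from the orthogonality of martingale differences.

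Our contribution is to combine these ideas, through Lemmas 4.3 and 4.4, into a proof that never extends a measure.

## 3. Measure-Theoretic Bayesian Networks

We recall the definitions of Wu et al. (2018). The axiom of choice is assumed throughout.

A digraph $(V,E)$ is **well-founded** if it has no infinite sequence $v_0\leftarrow v_1\leftarrow v_2\leftarrow\cdots$. In particular it has no cycles. Write $\mathrm{pa}(v)$ for the parents of $v$. Write $\mathrm{nd}(v)$ for its non-descendants, the vertices other than $v$ that cannot be reached from $v$ by a directed path. A set $U\subseteq V$ is **parent-closed** if $\mathrm{pa}(u)\subseteq U$ for all $u\in U$. The set $\mathrm{nd}(v)$ is parent-closed and contains $\mathrm{pa}(v)$.

**Definition 3.1.** An **MTBN** $M$ is a well-founded digraph $(V,E)$ of any cardinality together with, for each $v\in V$, a measurable space $(\Omega_v,\mathcal X_v)$ and a probability kernel $K_v$ from $\prod_{u\in\mathrm{pa}(v)}\Omega_u$ to $\Omega_v$.

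All products carry the product $\sigma$-algebra. Let $\Omega=\prod_{v\in V}\Omega_v$, let $X_v$ be the coordinate maps, and put $X_U=(X_u)_{u\in U}$.

**Definition 3.2.** $M$ **represents** a probability measure $\mu$ on $\Omega$ if, for every $v\in V$:

- $X_v$ and $X_{\mathrm{nd}(v)}$ are conditionally independent given $X_{\mathrm{pa}(v)}$;
- $\mathbb P_\mu[X_v\in A\mid X_{\mathrm{pa}(v)}]=K_v(X_{\mathrm{pa}(v)},A)$ almost surely, for each $A\in\mathcal X_v$.

**Theorem 3.3** (Wu et al., 2018, Theorem 3.6). *Every MTBN represents exactly one probability measure on $\Omega$.*

The proof first shows that $M$ represents $\mu$ exactly when all bets have mean zero under $\mu$. It then shows that there is exactly one such measure.

We fix an order of the vertices for the rest of the paper. By well-foundedness, every nonempty set of vertices has a member with no parent in that set. Removing such vertices one at a time, by transfinite recursion, we identify $V$ with the set of ordinals below some ordinal $\kappa$, so that $u\to v$ implies $u<v$. Then

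$$\mathrm{pa}(v)\subseteq\{u:u<v\}\subseteq\mathrm{nd}(v).$$

The set $\Omega$ is nonempty. Indeed, once the coordinates before $v$ are chosen, $K_v$ supplies a probability measure on $\Omega_v$, so the coordinate at $v$ can be chosen too.

Let $B_U$ be the space of bounded $\sigma(X_U)$-measurable real functions on $\Omega$. We abbreviate $B=B_V$ and $B_{<v}=B_{\{u:u<v\}}$.

## 4. Bets and Fair Measures

In this section we restate Definition 3.2 as a family of linear equations.

**Definition 4.1.** For $v\in V$ and $A\in\mathcal X_v$, let

$$d_{v,A}(x)=\mathbf 1_A(x_v)-K_v(x_{\mathrm{pa}(v)},A).$$

A **bet at $v$** is a function $h\,d_{v,A}$ with $h\in B_{<v}$. A probability measure on $\Omega$ is **fair** if every bet has integral zero.

A bet is the net gain from buying $h$ tickets on the event $X_v\in A$ at the price quoted by $K_v$. The stake $h$ may depend on all earlier variables and may be negative.

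**Definition 4.2.** A **monotone space** is a linear subspace $H\subseteq B$ that contains $1$, and contains $f\in B$ whenever $0\le f_n\uparrow f$ pointwise with all $f_n\in H$.

The next lemma says that bets generate everything.

**Lemma 4.3.** *Let $U$ be parent-closed. If a monotone space $H$ contains all bets at vertices of $U$, then $B_U\subseteq H$.*

*Proof.* A *rectangle over $W$* is a function $\prod_{u\in F}\mathbf 1_{A_u}(X_u)$, where $F\subseteq W$ is finite and $A_u\in\mathcal X_u$. By the monotone class theorem (Fact A.1), if $H$ contains all rectangles over $W$, then $B_W\subseteq H$.

Suppose that some rectangle $r$ over $U$ is not in $H$. Its index set $F$ is nonempty, since $1\in H$. Choose $r$ with $v=\max F$ as small as possible, and put $W=\{u\in U:u<v\}$. By minimality, $B_W\subseteq H$. Write $r=h\,\mathbf 1_A(X_v)$ with $h\in B_W$. Then

$$r=h\,d_{v,A}+h\,K_v(X_{\mathrm{pa}(v)},A).$$

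The first term is a bet at $v$. The second lies in $B_W$, because $\mathrm{pa}(v)\subseteq W$. Hence $r\in H$, a contradiction. ∎

Fairness involves only the predecessors of each vertex, but it already controls all the non-descendants.

**Lemma 4.4.** *$M$ represents $\mu$ if and only if $\mu$ is fair.*

*Proof.* By Fact A.2 and the tower property, the two conditions of Definition 3.2 are together equivalent to

$$\mathbb P_\mu[X_v\in A\mid X_{\mathrm{nd}(v)}]=K_v(X_{\mathrm{pa}(v)},A)\quad\text{a.s.}$$

for all $v$ and $A$. By the definition of conditional probability, this means that

$$\int f\,d_{v,A}\,d\mu=0\qquad\text{for all } f\in B_{\mathrm{nd}(v)}. \tag{1}$$

Since $B_{<v}\subseteq B_{\mathrm{nd}(v)}$, condition (1) implies fairness.

Conversely, let $\mu$ be fair and fix $v$ and $A$. By fairness and dominated convergence,

$$H=\Big\{f\in B:\int f\,d_{v,A}\,d\mu=0\Big\}$$

is a monotone space. Let $g=h\,d_{u,C}$ be a bet at any vertex $u\ne v$.

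- If $u<v$, then $g\in B_{<v}$, so $g\,d_{v,A}$ is a bet at $v$.
- If $u>v$, then $h\,d_{v,A}\in B_{<u}$, so $g\,d_{v,A}$ is a bet at $u$.

In both cases $g\in H$. Lemma 4.3 with $U=\mathrm{nd}(v)$ now gives (1). ∎

## 5. There Exists a Unique Fair Measure

In this section we define the price of a function and show that it is an integral. No measure on $\Omega$ is presupposed, and all inequalities between functions hold at every point.

### 5.1. Supermartingales and prices

**Definition 5.1.** A **supermartingale** is a family $S=(S_\alpha)_{\alpha\le\kappa}$ of functions $\Omega\to(-\infty,\infty]$ with a common finite lower bound, such that $S_\alpha$ is $\sigma(X_u:u<\alpha)$-measurable and

$$\int S_{v+1}(x_{<v},t)\,K_v(x_{\mathrm{pa}(v)},dt)\le S_v(x)\qquad\text{for } v<\kappa, \tag{2}$$

$$S_\lambda(x)\le\liminf_{\alpha\uparrow\lambda}S_\alpha(x)\qquad\text{for limit ordinals }\lambda\le\kappa. \tag{3}$$

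Here $\liminf_{\alpha\uparrow\lambda}$ means $\sup_{\beta<\lambda}\inf_{\beta\le\alpha<\lambda}$, and in (2) we display only the coordinates on which $S_{v+1}$ depends. Think of $S_\alpha$ as a gambler's capital after the variables before $\alpha$ have been revealed. The initial capital $S_0$ is a constant.

Real constants are supermartingales, and so are finite sums and positive multiples of supermartingales. A countable sum of *nonnegative* supermartingales $S^n$ is also one. Condition (2) follows from monotone convergence, and (3) follows by letting $N\to\infty$ in

$$\sum_{n\le N}S^n_\lambda\le\liminf_{\alpha\uparrow\lambda}\sum_{n\le N}S^n_\alpha\le\liminf_{\alpha\uparrow\lambda}\sum_{n}S^n_\alpha .$$

The next lemma says that the gambler can never be sure of a profit.

**Lemma 5.2.** *For every supermartingale $S$, every $\alpha\le\kappa$ and every $x\in\Omega$, there is $y\in\Omega$ with $S_\kappa(y)\le S_\alpha(x)$.*

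*Proof.* Put $y_v=x_v$ for $v<\alpha$. For $v\ge\alpha$, choose $y_v$ recursively so that

$$S_{v+1}(y_{<v},y_v)\le S_v(y_{<v}).$$

This is possible by (2), since a function cannot everywhere strictly exceed its mean under a probability measure. By induction, $S_\beta(y)\le S_\alpha(x)$ for $\alpha\le\beta\le\kappa$. Equality holds at $\beta=\alpha$, the choice of $y$ gives the successor steps, and (3) gives the limit steps. ∎

**Definition 5.3.** The **price** of $f\in B$ is

$$I(f)=\inf\{S_0: S\text{ is a supermartingale and }S_\kappa\ge f\}. \tag{4}$$

**Lemma 5.4.** *The price has the following properties.*

- (a) $\inf f\le I(f)\le\sup f$.
- (b) *$I$ is monotone and subadditive, and $I(cf)=cI(f)$ for $c\ge0$.*
- (c) *$I(\sum_n f_n)\le\sum_n I(f_n)$ for nonnegative $f_1,f_2,\ldots\in B$ with bounded sum.*
- (d) *$I(g)\le0$ for every bet $g$.*

*Proof.* (a) The lower bound follows from Lemma 5.2 with $\alpha=0$. For the upper bound, use the constant supermartingale $\sup f$.

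(b) Monotonicity is immediate from (4). The other claims follow by adding and scaling supermartingales, and from (a) when $c=0$.

(c) Given $\varepsilon>0$, choose $S^n$ with $S^n_\kappa\ge f_n$ and $S^n_0\le I(f_n)+\varepsilon2^{-n}$. Since $S^n_\kappa\ge0$, Lemma 5.2 shows that $S^n_\alpha\ge0$ for all $\alpha$. So $\sum_nS^n$ is a supermartingale. It starts with at most $\sum_nI(f_n)+\varepsilon$ and ends with at least $\sum_nf_n$.

(d) If $g$ is a bet at $v$, put $S_\alpha=0$ for $\alpha\le v$ and $S_\alpha=g$ for $\alpha>v$. Condition (2) holds at $v$ because $d_{v,A}$ has $K_v$-mean zero and the stake does not depend on $x_v$. At any other vertex $u$ it holds because $S_{u+1}=S_u$ does not depend on $x_u$. Condition (3) holds because $S_\alpha=S_\lambda$ for all sufficiently large $\alpha<\lambda$. Thus $S$ is a supermartingale with $S_0=0$ and $S_\kappa=g$. ∎

### 5.2. Proof of Theorem 3.3

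By Lemma 4.4, it suffices to show that there is exactly one fair measure.

**Uniqueness.** If $\mu$ and $\nu$ are fair, then $\{f\in B:\int f\,d\mu=\int f\,d\nu\}$ is a monotone space containing all bets. By Lemma 4.3 it equals $B$, so $\mu=\nu$.

**Existence.** The labels (a)–(d) refer to Lemma 5.4. Let

$$H=\{f\in B: I(f)+I(-f)\le0\}.$$

By (b), $H$ is a linear subspace. Since $0=I(0)\le I(f)+I(-f)$ for every $f\in B$, we have $I(-f)=-I(f)$ on $H$. Applying subadditivity to $f,g$ and to $-f,-g$ shows that $I$ is additive on $H$, and hence linear there. By (a), $1\in H$ and $I(1)=1$. The negative of a bet is a bet, so by (d) every bet lies in $H$ and has price zero.

Now suppose that $0\le f_n\uparrow f\in B$ with $f_n\in H$ for $n\ge1$. Put $f_0=0$ and $\ell=\lim_nI(f_n)$. Property (c) and monotonicity give, respectively,

$$I(f)\le\sum_{n\ge1}I(f_n-f_{n-1})=\ell,\qquad I(-f)\le\lim_nI(-f_n)=-\ell .$$

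Hence $f\in H$ and $I(f)=\ell$. So $H$ is a monotone space containing all bets, and Lemma 4.3 gives $H=B$.

We have shown that $I$ is a positive linear functional on $B$, with $I(1)=1$, that preserves bounded increasing limits of nonnegative functions. Therefore

$$\mu(D)=I(\mathbf 1_D)$$

is a probability measure on the whole product $\sigma$-algebra. The identity $\int f\,d\mu=I(f)$ holds for indicators, and so for all $f\in B$ by linearity and increasing limits. Every bet has price zero, so $\mu$ is fair. ∎

## 6. Conclusion

The representation theorem rests on two facts: bets generate all bounded measurable functions, and no betting strategy guarantees a profit. Neither depends on the size of the graph or on any regularity of the spaces. The classical constructions that the proof avoids come out as special cases. A graph with no edges gives the product of an arbitrary family of probability measures, and the graph on $\mathbb N$ with an edge $m\to n$ for all $m<n$ gives the theorem of Ionescu Tulcea.

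## A. Background on Measure-Theoretic Probability

A probability kernel from $(Y,\mathcal Y)$ to $(Z,\mathcal Z)$ is a function $K(y,A)$ that is measurable in $y\in Y$ and a probability measure in $A\in\mathcal Z$. Besides the elementary properties of integrals and conditional expectations, we use the following two facts. Both hold on arbitrary measurable spaces, and neither asserts the existence of a measure.

**Fact A.1** (Monotone class theorem; Durrett, 2019, Theorem 5.2.2). *Let $\mathcal P$ be a family of subsets of $\Omega$ that contains $\Omega$ and is closed under finite intersections. Let $H$ be a vector space of real functions that contains $\mathbf 1_D$ for all $D\in\mathcal P$. Suppose that $f\in H$ whenever $f$ is bounded and $0\le f_n\uparrow f$ with all $f_n\in H$. Then $H$ contains every bounded $\sigma(\mathcal P)$-measurable function.*

**Fact A.2** (Kallenberg, 2002, Proposition 6.6). *On a probability space, $\sigma$-algebras $\mathcal A$ and $\mathcal C$ are conditionally independent given $\mathcal G$ if and only if $\mathbb P[D\mid\mathcal C\vee\mathcal G]=\mathbb P[D\mid\mathcal G]$ almost surely for every $D\in\mathcal A$.*
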